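\documentclass[]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\IROP}{(\mathcal{P}_{\text{IROP}})}
\DeclareMathOperator{\dist}{dist}

\title{Elementary existence proofs for inverse robust optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An inverse robust optimization problem asks for a decision that withstands as large a set of scenarios as a given budget allows. Berthold, Heller and Seidel showed that an optimal solution exists in two settings: for a compact uncertainty set, and for a merit function that is a finite measure. Both of their proofs rest on the compactness of the space of compact subsets of a compact set in the Hausdorff metric.

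In this article, we prove both theorems directly and without that result. The first follows from a nested subdivision of the feasible set. For the second, we show that the scenarios covered infinitely often along a maximizing sequence with convergent decisions already form an optimal set. Both proofs work under weaker hypotheses than the original ones.
\end{abstract}

\section{Introduction}

Decisions often have to be made before the data of an optimization problem are known. Robust optimization protects a decision against every scenario in a prescribed set (cf.~\cite{BenTal2009}). The resulting loss in the nominal objective value is known, following Bertsimas and Sim~\cite{BertsimasSim2004}, as the \emph{price of robustness}. Since a suitable set of scenarios can be hard to prescribe, it is natural to let this set vary. Chassein and Goerigk~\cite{ChasseinGoerigk}, for example, studied uncertainty sets of variable size.

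Berthold, Heller and Seidel~\cite{BHS} gave a general model, called \emph{inverse robustness}, in which the price is fixed and the set of covered scenarios is optimized. Their main result is that an optimal solution exists. It has a version for compact uncertainty sets \cite[Theorem~2.3]{BHS} and a version for finite measures \cite[Theorem~2.4]{BHS}. Both are derived from the theorem that the compact subsets of a compact set form a compact space in the Hausdorff metric \cite[\S 28]{Hausdorff1957}. This theorem is often named after Blaschke, and we call it the \emph{selection theorem}. We are not aware of other proofs of the two existence results in their full generality.

In this article, we give shorter complete arguments for both. The guiding observation is that each theorem \emph{assumes} that the admissible family of sets is closed under some limit operation. In the first case it contains the limits of its Cauchy sequences, so it is enough to find one maximizing sequence that is Cauchy. In the second case it contains the set-theoretic upper limit of every sequence, and this upper limit is itself optimal. The second proof then needs no topology on the scenarios at all.

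The tools are classical. The subdivision is Bolzano's bisection argument, combined with the standard device of classifying sets by the cells of a finite cover that they meet (cf.~\cite[\S 45]{Munkres2000}). The measure estimate is Fatou's lemma for sets. It is the usual route to the upper semi-continuity of probability functions in chance constrained optimization, see e.g.\ \cite[Proposition~11]{JiangXie} or \cite[Theorem~3.1]{vanAckooij}, and it also occurs as an intermediate step in \cite{BHS}. Our contribution is to show that these tools suffice on their own.

The article is organized as follows. Section~\ref{sec:problem} recalls the problem and contains both proofs. In Section~\ref{sec:comparison} we compare them with the earlier arguments. Section~\ref{sec:examples} gives two examples that explain the form of the proofs, and Section~\ref{sec:conclusion} concludes.

\section{The inverse robust optimization problem}\label{sec:problem}

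We use the model of \cite{BHS}. Let $X\subseteq\R^n$ be a set of decisions, let $\cU\subseteq\R^m$ be an \emph{uncertainty set} with a \emph{nominal scenario} $\bar u\in\cU$, and let $f,g:X\times\cU\to\R$. As in \cite{BHS}, it is a standing hypothesis that the nominal problem
\begin{equation*}
	f^*\coloneqq\min\{f(x,\bar u) : x\in X,\ g(x,\bar u)\le 0\}
\end{equation*}
has a solution $\bar x$. A \emph{budget} $\epsilon\ge0$, a \emph{cover space} $\cW\subseteq2^{\cU}$ and a \emph{merit function} $V:\cW\to\R$ then define the problem
\begin{align*}
	\IROP\qquad \max_{x\in X,\,W\in\cW}\quad & V(W)\\
	\text{s.t.}\quad & f(x,u)\le f^*+\epsilon \quad \forall u\in W,\\
	& g(x,u)\le 0 \quad \forall u\in W,\\
	& \bar u\in W.
\end{align*}

We collect the two inequalities in the set
\begin{equation*}
	Z\coloneqq\{(x,u)\in X\times\cU : f(x,u)\le f^*+\epsilon,\ g(x,u)\le0\}.
\end{equation*}
A pair $(x,W)\in\R^n\times\cW$ is feasible if and only if
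\begin{equation}\label{eq:feasible}
	\bar u\in W\qquad\text{and}\qquad\{x\}\times W\subseteq Z.
\end{equation}
In both theorems below we have $\{\bar u\}\in\cW$, so that $(\bar x,\{\bar u\})$ is feasible. We write $V^*\in\R\cup\{\infty\}$ for the supremum of $V(W)$ over all feasible pairs.

For a set $C\subseteq\R^m$, let $\cK(C)$ be the family of its non-empty compact subsets, equipped with the Hausdorff metric
\begin{equation*}
	d_H(W,W')\coloneqq\max\Big\{\max_{u\in W}\dist(u,W'),\ \max_{u'\in W'}\dist(u',W)\Big\}.
\end{equation*}
Distances between points are Euclidean. The first theorem uses the following two assumptions from \cite{BHS}.

\begin{assumption}\label{ass:cover}
	The cover space has these properties:
	\begin{enumerate}
		\item It contains the closure $\overline W$ of each of its members $W$.
		\item For each compact $C\subseteq\cU$, the metric space $(\cK(C)\cap\cW,d_H)$ is complete.
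		\item It contains $\{\bar u\}$.
	\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:merit}
	The merit function has these properties:
	\begin{enumerate}
		\item Its restriction to $(\cK(\cU)\cap\cW,d_H)$ is upper semi-continuous.
		\item It is non-decreasing with respect to inclusion.
	\end{enumerate}
\end{assumption}

We begin with the compact case. In \cite[Theorem~2.3]{BHS}, the sets $X$ and $\cU$ are compact and $f,g$ are continuous. Then $Z$ is a closed subset of $X\times\cU$ and hence compact, so the next statement contains that theorem.

\begin{theorem}\label{thm:compact}
	Let $Z$ be compact and let Assumptions~\ref{ass:cover} and~\ref{ass:merit} hold. Then $\IROP$ has a maximizer $(x^*,W^*)$ with $W^*$ compact.
\end{theorem}

\begin{proof}
	Let $C\subseteq\cU$ be the projection of $Z$ onto $\R^m$, which is compact. If $(x,W)$ is feasible, then so is $(x,\overline W)$, because $\overline W\in\cW$ and $Z$ is closed. Moreover, $\overline W\subseteq C$ and $V(\overline W)\ge V(W)$. Hence $V$ has supremum $V^*$ on the set $\cF_0$ of feasible pairs with $W\in\cK(C)$.

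	For $k=1,2,\dots$, cover $Z$ by finitely many cells of diameter at most $1/k$, and classify the pairs $(x,W)\in\cF_{k-1}$ according to which cells $\{x\}\times W$ meets. There are finitely many classes, so on one of them the supremum of $V$ is still $V^*$. Call this class $\cF_k$. If $(x,W),(x',W')\in\cF_k$, then every point of $\{x\}\times W$ shares a cell with a point of $\{x'\}\times W'$, and vice versa. Thus
	\begin{equation}\label{eq:small}
		\|x-x'\|\le 1/k\qquad\text{and}\qquad d_H(W,W')\le 1/k.
	\end{equation}

	Choose $(x_k,W_k)\in\cF_k$ such that $V(W_k)\to V^*$. Since the classes are nested, \eqref{eq:small} shows that $(x_k)$ and $(W_k)$ are Cauchy sequences. So $x_k\to x^*\in\R^n$ and, by Assumption~\ref{ass:cover}, $W_k\to W^*\in\cK(C)\cap\cW$. By \eqref{eq:feasible}, we have
	\begin{align*}
		\dist(\bar u,W^*)&\le d_H(W_k,W^*)\to0,\\
		\dist\big((x^*,u),Z\big)&\le\|x_k-x^*\|+d_H(W_k,W^*)\to0\qquad\forall u\in W^*.
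	\end{align*}
	As $W^*$ and $Z$ are closed, $(x^*,W^*)$ is feasible. Upper semi-continuity gives $V(W^*)\ge\lim_{k\to\infty}V(W_k)=V^*$, so $V^*$ is finite and attained.
\end{proof}

We now turn to the case of a finite measure. In addition to the hypotheses of the next statement, \cite[Theorem~2.4]{BHS} requires joint continuity of $f$ and $g$, the first two conditions of Assumption~\ref{ass:cover}, and an exhaustion of $\cU$ by compact members of $\cW$. None of these is needed.

\begin{theorem}\label{thm:measure}
	Let $\cW$ be a $\sigma$-algebra on $\cU$ that contains $\{\bar u\}$, and let $V$ be a finite measure on $\cW$. Let $X$ be compact, and let $f(\cdot,u)$ and $g(\cdot,u)$ be lower semi-continuous for each $u\in\cU$. Then $\IROP$ has a maximizer.
\end{theorem}

\begin{proof}
	Choose feasible pairs $(x_k,W_k)$ with $V(W_k)\to V^*$. After passing to a subsequence, $x_k\to x^*\in X$. Put
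	\begin{equation}\label{eq:limsup}
		W^*\coloneqq\bigcap_{N\ge1}\ \bigcup_{k\ge N}W_k.
	\end{equation}
	This set belongs to $\cW$ and contains $\bar u$. Each $u\in W^*$ lies in infinitely many $W_k$, so $f(x_k,u)\le f^*+\epsilon$ and $g(x_k,u)\le0$ for infinitely many $k$. By lower semi-continuity, both inequalities hold at $x^*$. Hence $(x^*,W^*)$ is feasible. The unions in \eqref{eq:limsup} decrease in $N$, and each has measure at least $\lim_{k\to\infty}V(W_k)=V^*$. A finite measure is continuous from above, so $V(W^*)\ge V^*$.
\end{proof}

\section{Comparison to other existence proofs}\label{sec:comparison}

The two proofs are complete as they stand. Here we record which parts of the earlier arguments they keep and which parts they remove.

\subsection{Compact uncertainty sets}

The proof of \cite[Theorem~2.3]{BHS} first passes to closures. It then cites the selection theorem for $\cK(\cU)$, transfers compactness to $\cK(\cU)\cap\cW$, to its product with $X$ and to the feasible set, and finally applies the Weierstrass theorem. The usual proof of the selection theorem has three further steps (see \cite[Theorem~45.1 and \S 45, Exercise~7]{Munkres2000}):
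\begin{enumerate}
	\item[(a)] $\cK(\cU)$ is complete. Here one has to construct a limit set and prove convergence to it.
	\item[(b)] $\cK(\cU)$ is totally bounded.
	\item[(c)] A complete and totally bounded metric space is compact.
\end{enumerate}

We keep the passage to closures and the fact that feasibility survives limits. Step~(a) disappears, because Assumption~\ref{ass:cover} supplies the only limit set that we need. Steps~(b) and~(c), the three transfers of compactness and the Weierstrass theorem are together replaced by the paragraph that leads to \eqref{eq:small}. That paragraph uses the classical ideas behind (b) and~(c), but applies them once, to the decision and the set together, and lets the objective select the class. The saving therefore lies in the total argument, including the results it depends on.

\subsection{Finite measures}

The proof of \cite[Theorem~2.4]{BHS} passes to closed sets and truncates them by the members of a compact exhaustion. It applies the selection theorem at each level, bounds the measure of each accumulation point by Fatou's lemma, controls the truncation error, and takes the union of the accumulation points.

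The upper limit of the truncated sets appears there only as an auxiliary set in the estimate. Our proof takes the upper limit \eqref{eq:limsup} of the original sets as the solution. This removes the closures, the exhaustion, the Hausdorff metric, the selection theorem and the error estimate. The proof remains valid word for word if $\cU$ is an arbitrary set.

\subsection{Probability functions}\label{sec:probability}

Let $S(x)\coloneqq\{u\in\cU:(x,u)\in Z\}$. If all sets $S(x)$ belong to $\cW$, then the problem of Theorem~\ref{thm:measure} amounts to maximizing $V(S(x))$ over the compact set $\{x\in X:\bar u\in S(x)\}$. In this special case, which includes continuous data on the Borel $\sigma$-algebra, existence also follows from the known semi-continuity argument for probability functions \cite{JiangXie,vanAckooij}. Our proof is the set version of that argument, applied to the sets $W_k$ instead of $S(x_k)$. This change is what gives the full theorem, as Section~\ref{sec:coarse} shows.

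\section{Examples}\label{sec:examples}

The following two examples rule out two obvious further shortcuts.

\subsection{An upper limit outside the cover space}

Formula \eqref{eq:limsup} cannot replace the subdivision in Theorem~\ref{thm:compact}. Take $X=\{0\}$, $\cU=\{-1,0,1\}$, $\bar u=0$, $f=g=0$ and
\begin{equation*}
	\cW=\big\{\{0\},\{-1,0\},\{0,1\}\big\},\qquad V(W)=|W|.
\end{equation*}
All hypotheses of Theorem~\ref{thm:compact} hold. The sequence that alternates between $\{-1,0\}$ and $\{0,1\}$ is maximizing, but its upper limit is $\cU\notin\cW$. The subdivision avoids this by retaining only one of the two sets.

\subsection{A coarse $\sigma$-algebra}\label{sec:coarse}

The hypotheses of \cite[Theorem~2.4]{BHS} do not force the sets $S(x)$ to lie in $\cW$. Take $X=[0,2]$, $\cU=\{0\}\cup[1,2]$, $\bar u=0$, $f(x,u)=x$, $g(x,u)=u-x$ and $\epsilon=3/2$. Let $V$ be the Lebesgue measure on
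\begin{equation*}
	\cW=\big\{\emptyset,\{0\},[1,2],\cU\big\}.
\end{equation*}
Since $\cW$ is a finite $\sigma$-algebra of compact sets, all those hypotheses hold. The only set that can be covered is $\{0\}$, so $V^*=0$. On the other hand, $S(3/2)=\{0\}\cup[1,3/2]$ is not in $\cW$ and has Lebesgue measure $1/2$. Thus the reduction of Section~\ref{sec:probability} fails here, while Theorem~\ref{thm:measure} applies.

\section{Conclusion}\label{sec:conclusion}

In this article, we proved both existence theorems of Berthold, Heller and Seidel without the selection theorem. In each case, the optimal set is a limit that the cover space contains by hypothesis: the limit of a Cauchy sequence in Theorem~\ref{thm:compact}, and a set-theoretic upper limit in Theorem~\ref{thm:measure}. The proofs also show which hypotheses matter. In the first theorem, the conditions on $X$, $\cU$, $f$ and $g$ enter only through the compactness of $Z$. In the second, no regularity with respect to the scenario is required.

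\begin{thebibliography}{9}

\bibitem{vanAckooij}
W.~van Ackooij, P.~P\'erez-Aros, C.~Soto, and E.~Vilches.
\newblock Inner Moreau envelope of nonsmooth conic chance constrained optimization problems.
\newblock arXiv:2301.09803, 2023.

\bibitem{BenTal2009}
A.~Ben-Tal, L.~El~Ghaoui, and A.~Nemirovski.
\newblock \emph{Robust Optimization}.
\newblock Princeton University Press, 2009.

\bibitem{BHS}
H.~Berthold, T.~Heller, and T.~Seidel.
\newblock A unified approach to inverse robust optimization problems.
\newblock arXiv:2105.09588, 2021. Journal version in \emph{Mathematical Methods of Operations Research}, 2024. Theorem numbers and comparisons in this article refer to the arXiv text.

\bibitem{BertsimasSim2004}
D.~Bertsimas and M.~Sim.
\newblock The price of robustness.
\newblock \emph{Operations Research}, 52(1):35--53, 2004.

\bibitem{ChasseinGoerigk}
A.~Chassein and M.~Goerigk.
\newblock Variable-sized uncertainty and inverse problems in robust optimization.
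\newblock arXiv:1606.07380, 2016.

\bibitem{Hausdorff1957}
F.~Hausdorff.
\newblock \emph{Set Theory}.
\newblock Chelsea, New York, 1957.

\bibitem{JiangXie}
N.~Jiang and W.~Xie.
\newblock ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs.
\newblock arXiv:2012.04763, 2020.

\bibitem{Munkres2000}
J.~R. Munkres.
\newblock \emph{Topology}.
\newblock Prentice Hall, second edition, 2000.

\end{thebibliography}

\end{document}
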